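\documentclass{llncs}
\usepackage{amsmath,amssymb,enumerate,tikz}

\newcommand{\N}{\mathbb{N}}
\newcommand{\CalL}{\mathcal{L}}
\newcommand{\TG}{\mathbf{TxtG}}
\newcommand{\Rnd}{\mathbf{Rnd}}
\newcommand{\Ex}{\mathbf{Ex}}
\newcommand{\Bc}{\mathbf{Bc}}
\newcommand{\True}{\mathbf{T}}
\newcommand{\NU}{\mathbf{NU}}
\newcommand{\SNU}{\mathbf{SNU}}
\newcommand{\Dec}{\mathbf{Dec}}
\newcommand{\SDec}{\mathbf{SDec}}
\newcommand{\Conv}{\mathbf{Conv}}
\newcommand{\SemConv}{\mathbf{SemConv}}
\newcommand{\Caut}{\mathbf{Caut}}
\newcommand{\CautTar}{\mathbf{Caut}_{\mathbf{Tar}}}
\newcommand{\Mon}{\mathbf{Mon}}
\newcommand{\SMon}{\mathbf{SMon}}
\newcommand{\WMon}{\mathbf{WMon}}
\newcommand{\content}{\mathrm{content}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\eps}{\varepsilon}

\spnewtheorem{thm}{Theorem}{\bfseries}{\rmfamily}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\rmfamily}
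\spnewtheorem{cor}[thm]{Corollary}{\bfseries}{\rmfamily}
\spnewtheorem{rem}[thm]{Remark}{\bfseries}{\rmfamily}

\title{Coin Tosses Replace Unlearning:\\ The Randomized Map of Update Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Two well-known theorems say that a learner must sometimes return to a conjecture it has abandoned: decisiveness restricts explanatory learning, and U-shapes are necessary for behaviorally correct learning. We show that both fail once the learner may toss coins. For every $\eps>0$, every explanatory learner can be turned into a randomized one that always learns and, with probability at least $1-\eps$, is strongly decisive on all texts at once. Every behaviorally correct learner can be made decisive with probability at least $1-\eps$ on each text. In contrast, conservative, cautious and monotone learners gain nothing from coins when $\eps<1/5$. This determines the whole map of these restrictions for small positive error.

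We also measure what the coins replace. An oracle can convert explanatory learners into strongly decisive ones, or just into non-U-shaped ones, exactly if it computes the halting problem or a function that is diagonally noncomputable relative to the halting problem.
\end{abstract}

\section{Introduction}

\emph{Inductive inference} studies algorithms that identify a formal language from its members. A learner reads a \emph{text}, which lists the language in an unknown order, and after each datum it names a program meant to enumerate the language. Shown $4,16,64$, it may guess the powers of four, and shown $36$ next, the even squares. After many further powers of four it may decide that $36$ was a single exception, only to go back to the even squares when $100$ arrives. This paper asks whether such returns can be avoided.

In Gold's \emph{explanatory} learning ($\Ex$, \cite{Gol67}) the conjectures have to converge to one correct program. In \emph{behaviorally correct} learning ($\Bc$, \cite{CL82,OW82}) almost all of them have to be correct, but the programs may keep changing.

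Four restrictions forbid returns. A \emph{decisive} learner ($\Dec$, \cite{OSW82}) never comes back to a language it has given up, and a \emph{non-U-shaped} learner ($\NU$, \cite{BCMSW08}) never gives up the target language. The strong variants ($\SDec$, \cite{Koe14}; $\SNU$, \cite{CM11}) count every change of program as giving up. Other restrictions govern which updates are allowed at all. A \emph{conservative} learner ($\Conv$, \cite{Ang80}) keeps its conjecture until the data contradict it. A \emph{cautious} learner ($\Caut$, \cite{OSW82}) never moves to a proper subset of an earlier conjecture. Three kinds of \emph{monotonicity} ($\SMon$, $\Mon$, $\WMon$, \cite{Jan91,Wie91,LZ93}) limit which elements may be dropped.

Whether decisiveness costs learning power was asked by Osherson, Stob and Weinstein \cite{OSW86}. Fulk, Jain and Osherson \cite{FJO94} showed that it does for $\Bc$. Baliga, Case, Merkle, Stephan and Wiehagen \cite{BCMSW08} showed the same for $\Ex$, and that for $\Bc$ even U-shapes are unavoidable. The latter result is often read as a reason why children might need to learn, unlearn and relearn a rule; see \cite{CCJS08}. K\"otzing and Palenta \cite{KP14} determined all pairwise relations of the nine restrictions for $\Ex$. The top of their map is the chain
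\[
[\TG\SDec\Ex]\subset[\TG\Dec\Ex]\subset[\TG\Ex],
\]
and they obtain both separations by priority arguments.

These lower bounds have an unusual feature in common: they compute a wrong conjecture of the learner and then make that very language a target. We ask what remains of them if the conjectures cannot be predicted. For unrestricted learners, coins with small error are useless, since success with probability above $2/3$ can be simulated deterministically \cite{Pit84}; see also \cite{Amb01}. Our main theorem shows that for restricted learners the answer splits along the two groups above. The prefix $\Rnd_\eps$ means that the learner tosses coins and fails on each text with probability at most $\eps$. The restriction $\SemConv$ is the version of $\Conv$ used with $\Bc$.

\begin{thm}\label{thm:Main}
Let $0<\eps<1/5$. The restrictions on returning cost nothing:
\begin{align*}
[\Rnd_\eps\TG\delta\Ex]&=[\TG\Ex] &&\text{for }\delta\in\{\NU,\SNU,\Dec,\SDec\};\\
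[\Rnd_\eps\TG\delta\Bc]&=[\TG\Bc] &&\text{for }\delta\in\{\NU,\Dec\}.
\end{align*}
With $\Delta=\{\True,\Caut,\WMon,\Mon,\SMon\}$, the others keep exactly their deterministic power:
\begin{align*}
[\Rnd_\eps\TG\delta\Ex]&=[\TG\delta\Ex] &&\text{for }\delta\in\Delta\cup\{\Conv\};\\
[\Rnd_\eps\TG\delta\Bc]&=[\TG\delta\Bc] &&\text{for }\delta\in\Delta\cup\{\SemConv\}.
\end{align*}
\end{thm}

Figure~\ref{fig:Map} shows the resulting map for $\Ex$. It has four levels where the deterministic map has six.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={rectangle,rounded corners,draw=lightgray,line width=1.5pt}]
\node (top) at (0,0) {$\True$\quad$\NU$\quad$\SNU$\quad$\Dec$\quad$\SDec$};
\node (conv) at (-2.5,-1.2) {$\Caut$\quad$\WMon$\quad$\Conv$};
\node (mon) at (2.5,-1.2) {$\Mon$};
\node (smon) at (0,-2.4) {$\SMon$};
\draw (top)--(conv); \draw (top)--(mon);
\draw (conv)--(smon); \draw (mon)--(smon);
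\end{tikzpicture}
\caption{Explanatory learning with error $0<\eps<1/5$. Restrictions in one box have equal power. Lines are proper inclusions, from bottom to top.}\label{fig:Map}
\end{figure}

Our learners do more than Theorem~\ref{thm:Main} requires. They are obtained effectively, they ignore the order of the data, and they learn for \emph{every} outcome of the coins. Only decisiveness is left to chance. The explanatory learner is in Fulk normal form, and with probability at least $1-\eps$ it is strongly decisive on all texts simultaneously. These constructions are in Section~\ref{sec:Dec}, and the second half of Theorem~\ref{thm:Main} is in Section~\ref{sec:Derand}.

Section~\ref{sec:Translations} determines which oracles can take over the role of the coins. Let $K$ be the halting problem. An oracle converts explanatory learners into strongly decisive ones iff it computes $K$ or a function that is diagonally noncomputable relative to $K$. Exactly the same oracles remove U-shapes, and exactly the same ones make decisive learners strongly decisive. In particular, no algorithm removes U-shapes from explanatory learners, although a learner without them always exists \cite{BCMSW08}.

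Section~\ref{sec:NoError} shows that the guarantees of Section~\ref{sec:Dec} cannot be strengthened: the error cannot be zero, and for $\Bc$ one cannot succeed on all texts simultaneously. A deterministic learner with oracle $A$ can in general avoid U-shapes in $\Bc$-learning only if $A\oplus K$ computes $\emptyset''$.

The closest earlier work on randomization is by Meyer \cite{Mey97,Mey01}. She studied conservative and monotone learning of indexed families, found that probabilities close to $1$ can help when the hypothesis space is restricted, and compared this gain with oracles. Gains at high probability are also known under mind change bounds \cite{WFK84} and in nonstandard numberings \cite{FKW88}. Here all programs are available as conjectures, and a restrictive requirement becomes entirely free. Teams of non-U-shaped learners were considered in \cite{CCJS08}.

\subsection{Techniques}

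We build on \emph{poisoning} \cite{BCMSW08,CK10,KP14}. A conjecture watches for evidence that it was premature, and on finding it turns into a language that will never be needed again. Superfluous indices are disposed of in the same way in constructions of Friedberg numberings \cite{Kum90}. The difficulty is to find such languages. Earlier proofs of decisiveness take them from a special feature of the class, for example that it contains $\N$.

We produce many candidates of which at most one is unsafe, and let the coins choose. For $\Ex$ the candidates share a sequence on which the given learner has stabilized, so it learns at most one of them. This is a variant of the diagonalization against learner synthesis in \cite{OSW88}. For $\Bc$ there is no finite evidence that a conjecture was premature. We arrange instead that a premature conjecture stalls at one of many finite sets of equal size. The data seen along a text form a chain, so they pass through at most one of these sets.

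The derandomization uses majority votes, with a higher threshold for admitting an element than for keeping it. The lower bounds develop the idea of making a conjecture a target \cite{FJO94,BCMSW08,KP14}.

\section{Mathematical Preliminaries}

For computability theory we refer to \cite{Rog67}. We write $\subset$ for proper inclusion, $\varphi_e$ for the $e$th partial computable function and $W_e$ for its domain. The set $W_e^t$ consists of those $x\le t$ on which $\varphi_e$ halts within $t$ steps. A \emph{language} is a computably enumerable (c.e.) set, and $\ind(D)$ is an index for the finite set $D$, computed from $D$. The pairing function satisfies $\langle x,y\rangle\ge y$. As in \cite{BCMSW08,KP14}, the \emph{ID} of a set $X\ne\N$ is $\id(X)=\min(\N\setminus X)$.

We fix a computable enumeration $(K_s)_{s\in\N}$ of $K$ and put $J(n)=\varphi_n^K(n)$. There is a total computable approximation $J_s(n)$ that converges to $J(n)$ whenever $J(n)$ is defined. A total function $d$ \emph{avoids} a partial function $\psi$ if $d(n)\ne\psi(n)$ for all $n$ in the domain of $\psi$. The functions avoiding $J$ are called \emph{diagonally noncomputable relative to $K$}.

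Sequences have entries in $\N\cup\{\#\}$, where $\#$ is a pause. The set of numbers occurring in $\sigma$ is $\content(\sigma)$, and $\sigma$ is \emph{over} $X$ if $\content(\sigma)\subseteq X$. Concatenation is written $\sigma\tau$. We identify finite sequences with code numbers in such a way that no number occurring in $\sigma$ exceeds $\sigma$.

\subsection{Learning Criteria}

A \emph{text} for $L$ is an infinite sequence $T$ with content $L$, and $T[n]$ is its prefix of length $n$. A \emph{learner} is a partial computable function $h$ on finite sequences. On $T$ it produces the conjectures $p(n)=h(T[n])$, all of which are required to be defined. Put $H_n=W_{p(n)}$ and $D_n=\content(T[n])$. Then $\Bc$ holds if $H_n=L$ for almost all $n$, and $\Ex$ holds if in addition $p$ converges. The restriction $\True$ is always satisfied. The other restrictions demand the following for all $i\le j\le k$.
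\begin{align*}
\Dec:&\quad H_i=H_k\Rightarrow H_j=H_i;\\
\SDec:&\quad H_i=H_k\Rightarrow p(j)=p(i);\\
\NU:&\quad H_i=H_k=L\Rightarrow H_j=H_i;\\
\SNU:&\quad H_i=H_k=L\Rightarrow p(j)=p(i);\\
\Conv:&\quad D_j\subseteq H_i\Rightarrow p(j)=p(i);\\
\SemConv:&\quad D_j\subseteq H_i\Rightarrow H_j=H_i;\\
\WMon:&\quad D_j\subseteq H_i\Rightarrow H_i\subseteq H_j;\\
\Mon:&\quad H_i\cap L\subseteq H_j;\\
\SMon:&\quad H_i\subseteq H_j;\\
\Caut:&\quad \neg(H_j\subset H_i);\\
\CautTar:&\quad \neg(L\subset H_i).
\end{align*}
Juxtaposition denotes conjunction. A learner \emph{$\delta$-learns} $L$ if it satisfies $\delta$ on every text for $L$. We write $[\TG\delta]$ for the collection of classes all of whose members are $\delta$-learned by one learner.

A \emph{randomized learner} is an oracle machine $M$ whose oracle $R\in\{0,1\}^\N$ is a sequence of independent fair coin tosses. Following Pitt \cite{Pit84}, we put $\CalL$ in $[\Rnd_\eps\TG\delta]$ if there is an $M$ such that, for every text $T$ for a member of $\CalL$,
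\[
\Pr[\,M^R\text{ satisfies }\delta\text{ on }T\,]\ge1-\eps.
\]
Throughout the paper, conjectures are ordinary indices. They have no access to coins or oracles.

We make learners total by delaying, as in \cite{KP14}. On input $\sigma$, output the conjecture for the longest prefix on which the given learner halts within $|\sigma|$ steps, or $\ind(\emptyset)$ if there is none. This is effective and preserves $\Ex$, $\Bc$, $\Mon$, $\SMon$ and $\CautTar$ on each text. A randomized learner delayed in this way reads only the first $|\sigma|$ coins.

A sequence $\sigma$ over $X$ \emph{stabilizes} $h$ on $X$ if $h(\sigma\tau)=h(\sigma)$ for all $\tau$ over $X$. It is a \emph{locking sequence} if also $W_{h(\sigma)}=X$. If $h$ $\Ex$-learns $L$, then stabilizing sequences on $L$ exist, and all of them are locking sequences \cite{BB75}. If $h$ $\Bc$-learns $L$, then there is a \emph{$\Bc$-locking sequence}, that is, a $\sigma$ over $L$ with $W_{h(\sigma\tau)}=L$ for all $\tau$ over $L$ \cite{JORS99}.

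A function on sequences is \emph{rearrangement-independent} if it depends only on content and length. A rearrangement-independent learner is in \emph{Fulk normal form} \cite{Ful90,KP14} if the following holds for every $L$ which it $\Ex$-learns from at least one text: it converges to the same index on all texts for $L$, and each of these texts begins with a locking sequence.

The next observation, which goes back to \cite{FJO94}, is the source of all U-shapes in this paper.

\begin{lem}\label{lem:UShape}
Let $e=h(\sigma)$ and $\content(\sigma)\subset W_e$, where $h$ need not be computable. If $h$ satisfies $\Bc$ on all computable texts for $\content(\sigma)$ and for $W_e$, then it violates $\NU$ on a computable text for $W_e$.
\end{lem}
\begin{proof}
For some $k$, the conjecture on $\sigma\#^k$ denotes $\content(\sigma)$. Continue $\sigma\#^k$ with a computable text for $W_e$. \qed
\end{proof}

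\section{Names and Poisons}\label{sec:Tools}

This section reduces strongly decisive learning to the task of avoiding one partial $K$-computable function (Theorem~\ref{thm:Advice}).

We first replace conjectures by \emph{names}. A name either expires at some finite time or is the only lasting name of its language. The construction refines the search for least locking sequences from \cite{SR84,Ful90}.

\begin{lem}\label{lem:Names}
From a total learner $h$ one can effectively obtain a total computable, rearrangement-independent function $\nu$, a partial computable function $\kappa$ and uniformly c.e.\ sets $V_c$ as follows. Call the values of $\nu$ \emph{names}, and call a name $c$ \emph{lasting} if $\kappa(c)$ is undefined.
\begin{enumerate}[(a)]
\item On every text, the times at which $\nu$ takes a given value form an interval.
\item If $\nu$ converges to $c$ on one text for a set, it does so on all texts for that set.
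\item If $c$ is lasting, then $\nu$ converges to $c$ on the texts for $V_c$. If $\kappa(c)$ is defined, then $V_c\subseteq[0,\kappa(c)]$.
\item Every language $\Ex$-learned by $h$ equals $V_c$ for some lasting name $c$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $D$ be finite and $t\in\N$. A sequence $\sigma\le t$ over $D$ is a \emph{candidate} at $(D,t)$ if $h(\sigma\tau)=h(\sigma)$ for all $\tau\le t$ over $D$. If there is a candidate, let $\sigma$ be the least one and define the \emph{state}
\[
Q(D,t)=(\sigma,\;D\cap[0,\sigma]).
\]

Suppose that $D\subseteq D'\subseteq D''$, that $t\le t'\le t''$ and that $Q(D,t)=Q(D'',t'')=(\sigma,E)$. We show $Q(D',t')=(\sigma,E)$. Clearly $\sigma$ is a candidate at $(D',t')$, and $D'\cap[0,\sigma]=E$. Any $\sigma'<\sigma$ over $D'$ is over $E$, hence over $D$. As it is no candidate at $(D,t)$, some $\tau\le t$ over $D$ has $h(\sigma'\tau)\ne h(\sigma')$. This $\tau$ also excludes $\sigma'$ at $(D',t')$.

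Consequently, if $D_0\subseteq D_1\subseteq\dots$ are finite sets with union $X$, then each state is taken by $Q(D_t,t)$ on an interval of times $t$. Further, $\sigma$ is a candidate for almost all $t$ if it stabilizes $h$ on $X$, and for only finitely many $t$ otherwise. So $Q(D_t,t)$ converges iff $h$ has a stabilizing sequence on $X$. The limit is then $Q(X):=(\sigma,X\cap[0,\sigma])$ for the least such sequence $\sigma$, and it depends only on $X$.

We code states as numbers. For a state $q=(\sigma,E)$, the set
\[
I_q=\{t\mid Q(W^t_{h(\sigma)},t)=q\}
\]
is an interval, and it is decidable uniformly in $q$. On a sequence with content $D$ and length $t$, let $\nu$ take the value $2q$ if $q=Q(D,t)$ is defined and $I_q\cap[0,t]\ne\emptyset$. Otherwise let it take the value $2t+1$.

Put $\kappa(2t+1)=0$ and $V_{2t+1}=\emptyset$. For $q=(\sigma,E)$, let $\kappa(2q)$ be the least $t\notin I_q$ with $t-1\in I_q$, if there is one. Put $V_{2q}=W_{h(\sigma)}^{\kappa(2q)}$ if $\kappa(2q)$ is defined, and $V_{2q}=W_{h(\sigma)}$ otherwise.

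On a text, an odd name is used at most once. An even name is used on the intersection of an interval with a final segment. This gives (a). On a text for $X$, the function $\nu$ converges to $c$ iff $Q(X)$ exists, $I_{Q(X)}\ne\emptyset$ and $c=2Q(X)$. This gives (b).

If $2q$ is a lasting name, then $I_q$ is nonempty and has no end, so $q=Q(V_{2q})$. This gives the first part of (c), and the second holds by definition. Finally, let $h$ learn $L$. Then $q=Q(L)=(\sigma,E)$ exists and $W_{h(\sigma)}=L$. Hence $I_q$ is cofinite, $2q$ is a lasting name and $V_{2q}=L$. \qed
\end{proof}

Next we need languages into which expired names can turn. For every ID we supply infinitely many options, at most one of which is learned.

\begin{lem}\label{lem:Poison}
From a total learner $g$ one can effectively obtain uniformly c.e.\ sets $P(y,k)$ with $\id(P(y,k))=y$, and a partial $K$-computable function $\beta$, such that
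\[
g\text{ $\Ex$-learns }P(y,k)\quad\Longrightarrow\quad\beta(y)\text{ is defined and equals }k.
\]
\end{lem}
\begin{proof}
Fix $y$, and let $x_0<x_1<\dots$ list $X=\N\setminus\{y\}$. Start with $\sigma_0=(0,\dots,y-1)$. Given $\sigma_n$, search for a $\tau$ over $X$ with $g(\sigma_n\tau)\ne g(\sigma_n)$. If one is found, put $\sigma_{n+1}=\sigma_n\tau x_n$. Let $m_n=\max(\content(\sigma_n)\cup\{y\})$ and
\[
P(y,k)=\bigcup_{n:\ \sigma_n\text{ is defined}}\bigl(\content(\sigma_n)\cup\{m_n+1+k\}\bigr).
\]
This set has ID $y$.

\emph{Case 1: All $\sigma_n$ are defined.} Then they form a text for $X$ on which $g$ does not converge. Since $P(y,k)=X$ for all $k$, none of these sets is learned.

\emph{Case 2: There is a last $\sigma_n$.} It stabilizes $g$ on $X$, and therefore on each $P(y,k)$. The set $P(y,k)$ is finite with maximum $m_n+1+k$. If $g$ learns it, then $P(y,k)=W_{g(\sigma_n)}$, and so
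\[
k=\max W_{g(\sigma_n)}-m_n-1.
\]

To compute $\beta(y)$, use $K$ to search for the last $\sigma_n$ and then for the maximum of $W_{g(\sigma_n)}$. If both searches end and the displayed value is nonnegative, output it. \qed
\end{proof}

The two lemmas combine into the main tool for explanatory learning.

\begin{thm}\label{thm:Advice}
From a learner $h$ one can effectively obtain a partial $K$-computable function $\psi$ and an oracle machine which computes, from any total function $f$, a total learner $h_f$ with the following properties.
\begin{enumerate}[(i)]
\item For every $f$, the learner $h_f$ is in Fulk normal form and $\Ex$-learns all languages that $h$ $\Ex$-learns.
\item If $f$ avoids $\psi$, then $h_f$ is strongly decisive on every text.
\end{enumerate}
\end{thm}
\begin{proof}
Make $h$ total and apply Lemma~\ref{lem:Names}. Let $g(\sigma)$ be an index for $V_{\nu(\sigma)}$, computed from $\nu(\sigma)$. By (c), $g$ learns $V_c$ for every lasting name $c$. Apply Lemma~\ref{lem:Poison} to $g$.

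Whenever $\kappa(c)$ is defined, put $y_c=\langle c,\kappa(c)\rangle+1$ and $\psi(c)=\beta(y_c)$. In this case $V_c\subseteq[0,y_c)\subseteq P(y_c,k)$ for all $k$. Hence there is a one-one computable function $w$ with
\[
W_{w(c,k)}=\begin{cases}P(y_c,k),&\text{if $\kappa(c)$ is defined;}\\ V_c,&\text{otherwise.}\end{cases}
\]
Let $h_f(\sigma)=w(c,f(c))$, where $c=\nu(\sigma)$.

(i) The learner $h_f$ is rearrangement-independent, and it changes its conjecture exactly when $\nu$ changes. By (c) and (d) it learns what $h$ learns. Suppose that it learns $L$ from one text. By (b), $\nu$ converges to the same name $c$ on all texts for $L$. Let $\sigma$ be over $L$ with $\nu(\sigma)=c$. Every extension of $\sigma$ over $L$ is a prefix of a text for $L$, so it has name $c$ by (a). Thus $\sigma$ is a locking sequence, and every text for $L$ begins with such a $\sigma$.

(ii) By (a) it suffices to show that distinct names $c$ and $c'$ receive distinct languages. If both are lasting, then $V_c\ne V_{c'}$ by (c). If neither is lasting, then their languages have the distinct IDs $y_c$ and $y_{c'}$. If only $c'$ is lasting, then $g$ learns $V_{c'}$. But $g$ does not learn $P(y_c,f(c))$, because $f$ avoids $\psi$. \qed
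\end{proof}

\section{Decisiveness}\label{sec:Dec}

We now prove the two positive results. For explanatory learning it only remains to choose $f$ at random.

\begin{thm}\label{thm:Ex}
From a learner $h$ and a number $\ell$ one can effectively obtain a randomized learner $M$ such that:
\begin{enumerate}[(i)]
\item For every $R$, the learner $M^R$ is total, is in Fulk normal form and $\Ex$-learns all languages that $h$ $\Ex$-learns.
\item $\Pr[\,M^R\text{ is strongly decisive on all texts}\,]\ge1-2^{-\ell}$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $f(c)$ be the number whose binary digits are the first $c+\ell+1$ coins. Let $M^R$ be the learner $h_f$ of Theorem~\ref{thm:Advice}. As $\psi$ does not depend on $R$, the probability that $f$ fails to avoid $\psi$ is at most $\sum_c2^{-c-\ell-1}=2^{-\ell}$. \qed
\end{proof}

Behaviorally correct learners need not stabilize, so they call for a different argument. We start from the known fact that they can be made rearrangement-independent \cite{CJKS06,KSS17}, and include a proof of the form we use.

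\begin{lem}\label{lem:Psd}
From a learner $h$ one can effectively obtain uniformly c.e.\ sets $G(D,t)$, for finite $D$ and $t\in\N$, with the following property. For every $L$ that $h$ $\Bc$-learns there are a finite $E\subseteq L$ and a $t_0$ such that $G(D,t)=L$ whenever $E\subseteq D\subseteq L$ and $t\ge t_0$.
\end{lem}
\begin{proof}
Make $h$ total. Let $S$ be the finite set of sequences $\sigma\le t$ over $D$. Put $x$ into $G(D,t)$ if there is a $\sigma\in S$ such that
\begin{enumerate}[(1)]
\item $x\in W_{h(\sigma\tau)}$ for all $\tau\in S$, and
\item for every $\sigma'\in S$ with $\sigma'<\sigma$ there is a $\tau\in S$ with $x\in W_{h(\sigma'\tau)}$.
\end{enumerate}
Let $\sigma_0$ be a $\Bc$-locking sequence for $L$. For each $\sigma\le\sigma_0$ over $L$, choose $\tau_\sigma$ over $L$ with $W_{h(\sigma\tau_\sigma)}=L$. Choose $E$ and $t_0$ so large that $S$ contains all these $\sigma$ and $\tau_\sigma$. If $x\in L$, then $\sigma_0$ satisfies (1) and (2). If $x\notin L$, then every $\sigma\le\sigma_0$ in $S$ fails (1), and every $\sigma>\sigma_0$ fails (2) for $\sigma'=\sigma_0$. \qed
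\end{proof}

The next theorem removes not just U-shapes but all returns.

\begin{thm}\label{thm:Bc}
From a learner $h$ and a number $\ell$ one can effectively obtain a randomized learner $M$ such that:
\begin{enumerate}[(i)]
\item For every $R$, the learner $M^R$ is total, is rearrangement-independent and $\Bc$-learns all languages that $h$ $\Bc$-learns. Each of its conjectures contains the data seen.
\item For every text $T$ we have $\Pr[\,M^R\text{ is decisive on }T\,]\ge1-2^{-\ell}$.
\end{enumerate}
\end{thm}
\begin{proof}
Take $G$ from Lemma~\ref{lem:Psd} and write $G_D=G(D,|D|)$. Call a finite set $D$ \emph{stable} if $G_D$ is an infinite superset of $D$ and
\[
G(D',t)=G_D\quad\text{for all finite $D'$ with $D\subseteq D'\subseteq G_D$ and all $t\ge|D|$.}
\]
If $D$ is stable, then every such $D'$ is stable as well, with $G_{D'}=G_D$.

Stability is a $\Pi^0_2$ property, so we can write it as $\forall u\,\exists v\,Z(D,u,v)$ with $Z$ decidable. Enumerate $G_D\setminus D$ without repetition, but release the $u$th element only once a suitable $v$ has been found for each of $0,\dots,u$. The released elements form the \emph{list} of $D$. If $D$ is stable, the list is infinite and exhausts $G_D\setminus D$. Otherwise it is finite.

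Let $d=|D|$ and $N_d=2^{2d+\ell+1}$. Cut the list into consecutive blocks of $N_d$ entries. For $r<N_d$, enumerate a set $B(D,r)$ as follows. Begin with $D$. Whenever a block is completed, add its entry number $r$ and all entries of all earlier blocks.

If $D$ is stable, then $B(D,r)=G_D$ for every $r$. Call $D$ \emph{risky} if it is not stable but its list has a complete block. Then there is a last complete block, and therefore
\begin{equation}\label{eq:Antichain}
\text{the $N_d$ sets $B(D,r)$ are distinct finite sets of equal size.}
\end{equation}

For $t\ge|D|$, call $(D,t)$ \emph{active} if the list of $D$ has a complete block and $G(D,t')\not\subseteq D$ for all $t'$ with $|D|\le t'\le t$. This property is c.e. For fixed $D$, the active times form an initial segment of $[|D|,\infty)$. If $D$ is stable, all these times are active.

The learner uses disjoint groups of coins to obtain independent uniform numbers $r_d<N_d$. On a sequence with content $D$ and length $t$ it outputs an index for
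\[
\begin{cases}B(D,r_{|D|}),&\text{if $(D,t)$ is active;}\\ D,&\text{otherwise.}\end{cases}
\]
Such an index can be computed from $D$, $t$ and $r_{|D|}$, because $D\subseteq B(D,r)$.

(i) Only learning needs proof. Let $h$ $\Bc$-learn $L$, and take $E$ and $t_0$ from Lemma~\ref{lem:Psd}. If $L$ is finite, then eventually $D=L$ and $G(D,t)=L$. From then on $(D,t)$ is inactive and the conjecture is $L$. If $L$ is infinite, then eventually $E\subseteq D$ and $|D|\ge t_0$. From then on $D$ is stable and the conjecture is $G_D=L$.

(ii) Fix $T$. The sets $D_n=\content(T[n])$ form a chain $\mathcal C$, which has at most one member of each size and does not depend on the coins. For a risky $D\in\mathcal C$ of size $d$, consider the following \emph{bad events}:
\begin{enumerate}[(1)]
\item $B(D,r_d)\in\mathcal C$;
\item $B(D,r_d)=B(D',r_{|D'|})$ for some risky $D'\in\mathcal C$ with $|D'|<d$.
\end{enumerate}
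By (\ref{eq:Antichain}), the first has probability at most $1/N_d$. By (\ref{eq:Antichain}) and independence, the second has probability at most $d/N_d$. So the probability that any bad event occurs is at most
\[
\sum_d\frac{d+1}{2^{2d+\ell+1}}\le\sum_d2^{-d-\ell-1}=2^{-\ell}.
\]

Suppose that none occurs. Let $H_n$ be the language conjectured on $T[n]$, and let $i\le j\le k$ with $H_i=H_k$. Then $D_i\subseteq D_j\subseteq D_k\subseteq H_i$. We show $H_j=H_i$.

\emph{Case 1: $D_i$ is stable.} Then $H_i=G_{D_i}$. So $D_j$ is stable and $H_j=G_{D_j}=H_i$.

\emph{Case 2: $(D_i,i)$ is inactive.} Then $H_i=D_i$, and so $D_j=D_i$. Hence $(D_j,j)$ is inactive and $H_j=H_i$.

\emph{Case 3: $D_i$ is risky and $(D_i,i)$ is active.} Then $H_k=H_i=B(D_i,r_{|D_i|})$ is finite and, as (1) does not occur, lies outside $\mathcal C$. Hence $(D_k,k)$ is active and $D_k$ is risky. As (2) does not occur, $D_k=D_i$. Thus $D_j=D_k$, the pair $(D_j,j)$ is active, and $H_j=H_i$. \qed
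\end{proof}

\section{Cautious and Monotone Learning}\label{sec:Derand}

For the remaining restrictions the coins can be eliminated. We have not tried to optimize the constant $1/5$. The case of unrestricted $\Ex$-learning is Pitt's \cite{Pit84}, with a better constant.

\begin{thm}\label{thm:Derand}
Let $\eps<1/5$, $\gamma\in\{\Ex,\Bc\}$ and $\delta\in\{\True,\Mon,\SMon,\CautTar\}$. Then
\[
[\Rnd_\eps\TG\delta\gamma]=[\TG\delta\gamma].
\]
\end{thm}
\begin{proof}
The inclusion from right to left is trivial. Let $M$ witness $\CalL\in[\Rnd_\eps\TG\delta\gamma]$. After delaying, $M$ is total and reads at most $|\sigma|$ coins on input $\sigma$. Let $T$ be a text for $L\in\CalL$, and let $e_n=M^R(T[n])$. Call $n$ \emph{good} if $\Pr[W_{e_n}=L]>3/5$.

We first compute from $T[s]$ a number $n(s)\le s$ that is nondecreasing in $s$ and good for almost all $s$. For $\Bc$ we can take $n(s)=s$. For $\Ex$, let $n(s)$ be the least $n\le s$ with
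\[
\Pr[e_n=e_{n+1}=\dots=e_s]\ge4/5.
\]
This is nondecreasing. It is bounded because $M$ converges with probability above $4/5$, so it has a limit $n^*$. With probability at least $4/5$ there is no change after time $n^*$. Hence $\Pr[W_{e_{n^*}}=L]\ge4/5-\eps>3/5$.

For finite $F$ let $\mu_n(F)=\Pr[F\subseteq W_{e_n}]$, and write $\mu_n(x)$ for $\mu_n(\{x\})$. Given $T[n]$, these numbers can be computably approximated from below. So we can compute from $T[n]$ an index for
\[
X_n=\{x\mid\mu_n(x)>2/5\text{ and }\mu_i(x)>3/5\text{ for some }i\le n\}.
\]
If $n$ is good, then $X_n=L$. Thus the learner that outputs this index for $X_{n(s)}$ at time $s$ satisfies $\gamma$. This settles $\delta=\True$.

Let $\delta=\Mon$, let $x\in X_n\cap L$ and let $n'\ge n$. Choose $i\le n$ with $\mu_i(x)>3/5$. Every successful run that includes $x$ at time $i$ includes it at time $n'$. Hence $\mu_{n'}(x)\ge\mu_i(x)-\eps>2/5$, and $x\in X_{n'}$. So the same learner is monotone. For $\delta=\SMon$ this argument applies to all $x\in X_n$.

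Let $\delta=\CautTar$. Let $X_n^0\subseteq X_n^1\subseteq\dots$ be the finite stages of the enumeration of $X_n$. At time $s$, output an index for $Y_{n(s)}$, computed from $T[n(s)]$, where
\[
Y_n=\bigcup\{X_n^t\mid\mu_n(X_n^t)>3/5\}.
\]
If $n$ is good, then $Y_n=L$, so $\gamma$ holds. For every $n$, the set $Y_n$ is the union of a chain, and continuity of measure gives $\Pr[Y_n\subseteq W_{e_n}]\ge3/5$. If $L\subset Y_n$, then $M$ would violate $\CautTar$ on $T$ with probability at least $3/5$, which is impossible. \qed
\end{proof}

To finish the map we use two results on deterministic learners. The first is from \cite{KP14}, and the second is due to Dosko\v{c} and K\"otzing \cite{DK20,DK22}:
\begin{align}
[\TG\CautTar\Ex]&=[\TG\delta\Ex],&\delta&\in\{\Caut,\WMon,\Conv\};\label{eq:KP}\\
[\TG\CautTar\Bc]&=[\TG\delta\Bc],&\delta&\in\{\Caut,\WMon,\SemConv\}.\label{eq:DK}
\end{align}

\begin{proof}[of Theorem~\ref{thm:Main}]
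The restriction $\SDec$ implies $\Dec$ and $\SNU$, and each of these implies $\NU$. So the first two equalities follow from Theorems~\ref{thm:Ex} and~\ref{thm:Bc} together with the case $\delta=\True$ of Theorem~\ref{thm:Derand}. Theorem~\ref{thm:Derand} also covers $\True$, $\Mon$ and $\SMon$.

A run obeying $\Caut$, $\WMon$, $\Conv$ or $\SemConv$ cannot reach the target after conjecturing a proper superset of it. Hence each successful run satisfies $\CautTar$. Theorem~\ref{thm:Derand} yields a deterministic $\CautTar$-learner, and (\ref{eq:KP}) or (\ref{eq:DK}) turns it into a learner with the required restriction. \qed
\end{proof}

\begin{rem}
Coins do not remove U-shapes under every convergence criterion. A \emph{vacillatory} learner is a $\Bc$-learner that uses only finitely many indices on each text, and such learners are more powerful than $\Ex$-learners \cite{Cas99}. On a successful non-U-shaped vacillatory run, the last new index is correct \cite{CCJS08}. Always repeating the most recent new index therefore gives an $\Ex$-run. By Theorem~\ref{thm:Derand}, non-U-shaped vacillatory learners with error below $1/5$ learn only classes in $[\TG\Ex]$.
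\end{rem}

\section{Translating Learners}\label{sec:Translations}

Theorem~\ref{thm:Ex} is a uniform transformation of learners. We now characterize the oracles that permit such a transformation without coins.

An oracle $A$ \emph{translates $\delta$ into $\delta'$} if there is a partial $A$-computable function $M$ such that, for every $i$, the function $M(i,\cdot)$ $\delta'\Ex$-learns all languages that $\varphi_i$ $\delta\Ex$-learns.

\begin{thm}\label{thm:Translate}
For every oracle $A$ the following are equivalent.
\begin{enumerate}[(1)]
\item $A$ translates $\True$ into $\SDec$.
\item $A$ translates $\True$ into $\NU$.
\item $A$ translates $\Dec$ into $\SDec$.
\item $A$ translates $\Dec$ into $\SNU$.
\item $A$ computes $K$ or a function that avoids $J$.
\end{enumerate}
\end{thm}
\begin{proof}
The implications (1)$\Rightarrow$(2) and (1)$\Rightarrow$(3)$\Rightarrow$(4) are immediate.

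\medskip\noindent
(5)$\Rightarrow$(1). Suppose first that $A$ computes a function $d$ avoiding $J$. Let $\psi_i$ be the function that Theorem~\ref{thm:Advice} provides for $\varphi_i$. By the S-m-n Theorem there is a computable $z$ such that $J(z(i,c))=\psi_i(c)$ whenever the right side is defined. Apply Theorem~\ref{thm:Advice} with $f(c)=d(z(i,c))$.

Suppose now that $A$ computes $K$, and let $h$ be the total version of $\varphi_i$. Call $\sigma$ \emph{safe} if it stabilizes $h$ on $W_{h(\sigma)}$. This is decidable in $K$. The new learner starts with $\ind(\emptyset)$ and keeps its conjecture as long as it contains the current data $D$. Otherwise, at time $t$, it looks for the least safe $\sigma\le t$ with $\content(\sigma)\subseteq D\subseteq W_{h(\sigma)}$. It switches to $h(\sigma)$ if there is one, and waits if not.

Each new conjecture contains the current data and no earlier conjecture does, so this learner is strongly decisive. Let $h$ learn $L$. A safe $\sigma$ with $\content(\sigma)\subseteq L\subseteq W_{h(\sigma)}$ stabilizes $h$ on $L$, so $W_{h(\sigma)}=L$. Hence every wrong conjecture available on a text for $L$ omits an element of $L$. A locking sequence for $L$ is safe and eventually qualifies in the search, while the finitely many wrong sequences below it eventually do not. So the learner arrives at a correct conjecture and keeps it.

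\medskip
For the two remaining implications, assume $K\not\le_TA$. Then
\begin{equation}\label{eq:Meets}
\text{every $A$-c.e.\ superset of $\N\setminus K$ meets $K$.}
\end{equation}
Let $M$ be the given translation. For a learner $g$ given by a program, write $M_g$ for its translation. Let $\iota_m=(0,\dots,m-1)$. A \emph{leap} of $M_g$ is a pair $\langle m,e\rangle$ with $M_g(\iota_m)=e$ and $[0,m)\subset W_e$. Leaps are $A$-c.e., uniformly in the program for $g$. If $M_g$ learns $\N$, it has a leap. In both implications we compute from $A$ a function $d$ that avoids $J$.

\medskip\noindent
(2)$\Rightarrow$(5). Define a learner $g=g_{a,n}$ on sequences $\sigma$ of length $s$ as follows. If $a\notin K_s$, it outputs a fixed index for $\N$. Otherwise let $J_s(n)=\langle m,e\rangle$. It outputs $\ind([0,m))$ if $\content(\sigma)=[0,m)$, and $e$ if not.

Fix $n$. For $a\notin K$, the learner $g$ learns $\N$, so $M_g$ has a leap. By (\ref{eq:Meets}), a search with oracle $A$ finds some $a\in K$ together with a leap $\langle m,e\rangle$ of $M_g$. Put $d(n)=\langle m,e\rangle$. If $J(n)=d(n)$, then $g$ learns both $[0,m)$ and $W_e$. By Lemma~\ref{lem:UShape}, $M_g$ is then U-shaped on $W_e$, contrary to (2).

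\medskip\noindent
(4)$\Rightarrow$(5). Define $g=g_{a,b,n}$ on sequences $\sigma$ of length $s$ in three phases.
\begin{itemize}
\item If $a\notin K_s$, output a fixed index for $\N$.
\item If $a\in K_s$ and $b\notin K_s$, output an index, computed from $b$ and $\content(\sigma)$, that denotes $\content(\sigma)$ if $b\notin K$ and $\N$ if $b\in K$.
\item If $a,b\in K_s$, let $r\le s$ be least with $J_r(n)=\dots=J_s(n)$. Output an index, computed from $r$ and $n$, that denotes $W_{J_r(n)}$ if the approximation never changes after stage $r$, and $\N$ otherwise.
\end{itemize}
If $a\notin K$, then $g$ decisively learns $\N$. If $a\in K$ and $b\notin K$, it decisively learns every finite set. If $a,b\in K$ and $J(n)$ is defined, it decisively learns $W_{J(n)}$, since all conjectures before the final one denote $\N$.

Call a leap $\langle m,e\rangle$ \emph{dropped} if $M_g(\iota_m\#^k)$ is defined and differs from $e$ for some $k$. Fix $n$, and consider the $A$-c.e.\ set
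\[
S=\{b\mid\text{for some }a\in K,\ M_{g_{a,b,n}}\text{ has a dropped leap}\}.
\]
Let $b\notin K$. As before, (\ref{eq:Meets}) gives an $a\in K$ and a leap $\langle m,e\rangle$ of $M_g$. This leap is dropped, because $M_g$ learns $[0,m)$. So $S$ contains $\N\setminus K$, and by (\ref{eq:Meets}) it meets $K$.

Thus a search with oracle $A$ finds $a,b\in K$ and a dropped leap $\langle m,e\rangle$ of $M_g$. Put $d(n)=e$. If $J(n)=e$, then $M_g$ must $\SNU\Ex$-learn $W_e$. But on a text for $W_e$ beginning with a suitable $\iota_m\#^k$, it outputs $e$ and later changes its index. This is a contradiction. \qed
\end{proof}

\section{Learning without Error}\label{sec:NoError}

This section gives lower bounds that hold for single classes, with no uniformity assumed. They show that Theorems~\ref{thm:Ex} and~\ref{thm:Bc} need their positive error, and that the difference between their guarantees is real.

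The first theorem extends the separation in \cite{BCMSW08} to error-free randomized learners and to all incomplete oracles below $K$. As in \cite{KP14}, requirements compete for IDs.

\begin{thm}\label{thm:NoErrorEx}
Let $B<_TK$. There is a class $\CalL\in[\TG\Ex]$ with the following property. For every randomized learner $M$ with additional oracle $B$ and every binary string $\rho$, there are an extension $\rho'$ of $\rho$ and a text $T$ for a member of $\CalL$ such that no coin sequence extending $\rho'$ makes $M$ satisfy $\Dec\Bc$ on $T$.
\end{thm}
\begin{proof}
Let $\st(n)$ be the least $s$ with $K\cap[0,n]\subseteq K_s$. The \emph{requirements} are the triples $j=(M,\rho,\sigma)$, coded as numbers, where $\sigma$ is a finite sequence of data. A \emph{witness for $j$ above $y$} is a triple $(\rho',\tau,e)$ such that
\begin{itemize}
\item $\rho'$ extends $\rho$, $\tau$ extends $\sigma$, and $\id(\content(\tau))>y$;
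\item $M$ outputs $e$ on $\tau$, using oracle $B$ and only the coins $\rho'$;
\item $\content(\tau)\subset W_e$.
\end{itemize}
The witnesses are $B$-c.e., uniformly in $j$ and $y$. A witness \emph{claims} the number $\id(\content(\tau))$ and, if $W_e\ne\N$, the number $\id(W_e)$. Both exceed $y$. With $K$ we can decide whether a given witness claims a given number.

The construction uses oracle $K$. Each requirement holds at most one witness at a time, and initially none. Stage $y$ fixes the members of $\CalL$ with ID $y$.
\begin{itemize}
\item Suppose that some held witness claims $y$. Let $(\rho',\tau,e)$ be the one among these held by the least requirement. Put into $\CalL$ those of the sets $\content(\tau)$ and $W_e$ that have ID $y$. All other requirements whose witness claims $y$ discard it.
\item Otherwise stage $y$ is \emph{free}. Put $\N\setminus\{y\}$ into $\CalL$. Each $j\le y$ that holds no witness enumerates its witnesses above $y$ for $\st(3y+3)$ steps, and takes the first one found, if any.
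\end{itemize}

For each ID there is either one member, or there are two, of which one is a finite proper subset of the other. Their descriptions are computable in $K$ and hence in the limit. A learner can therefore compute the ID $y$ of its data and approximate the outcome of stage $y$. If there is one member, it conjectures that one. If there are two, it conjectures the smaller one when the data equal that set, and the larger one otherwise. This shows $\CalL\in[\TG\Ex]$.

\medskip\noindent
\emph{Claim.} A requirement that has witnesses above every $y$ eventually holds one witness $(\rho',\tau,e)$ forever. For this witness, $\content(\tau)\in\CalL$ and $W_e\in\CalL\cup\{\N\}$.

\medskip\noindent
\emph{Proof of the claim.} A requirement discards a witness only at a stage claimed by a witness of a smaller requirement. By induction, every requirement takes only finitely many witnesses. After a free stage $y$, the held witnesses claim at most $2y+2$ numbers, so the next free stage is at most $3y+3$.

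Suppose that $j$ has witnesses above every $y$ but keeps none forever. Let $u(y)$ be the number of steps until its first witness above $y$ appears. Then $u$ is total and $B$-computable, and $u(y)>\st(3y+3)$ for almost all free $y$. For large $n$, the last free stage $y\le n$ satisfies $n<3y+3$. Hence $\st(n)<\max_{z\le n}u(z)$ for almost all $n$. This gives $K\le_TB$, a contradiction.

A witness that is never discarded is the selected one at each stage it claims. This proves the claim.

\medskip
Now suppose that the theorem fails for $M$ and $\rho$. This means:
\begin{quote}
$(*)$ For every $\rho'$ extending $\rho$ and every text $T$ for a member of $\CalL$, some coin sequence extending $\rho'$ makes $M$ satisfy $\Dec\Bc$ on $T$.
\end{quote}
Consider any requirement $(M,\rho',\sigma)$ with $\rho'$ extending $\rho$. Applying $(*)$ to texts for $\N\setminus\{z\}$ that begin with $\sigma$, for large free $z$, shows that it has witnesses above every $y$. Let $(\rho_1,\tau_1,e_1)$ be its final witness. As $\content(\tau_1)\in\CalL$, by $(*)$ there are $\rho_2$ extending $\rho_1$ and $\tau_2=\tau_1\#^k$ such that $M$ with coins $\rho_2$ conjectures $\content(\tau_1)$ on $\tau_2$. If $W_{e_1}$ were in $\CalL$, then $(*)$ would fail for $\rho_2$ and a text for $W_{e_1}$ beginning with $\tau_2$. So $W_{e_1}=\N$.

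The same reasoning applies to the requirement $(M,\rho_2,\tau_2)$. Its final witness $(\rho_3,\tau_3,e_3)$ thus has $W_{e_3}=\N$ and $\content(\tau_3)\in\CalL$. With any coins extending $\rho_3$, the learner conjectures $\N$, then $\content(\tau_1)$, then $\N$ on the text $\tau_3\#^\infty$. This contradicts $(*)$. \qed
\end{proof}

We can now describe the oracles that make decisiveness free class by class.

\begin{cor}\label{cor:Oracles}
Let $\delta\in\{\Dec,\SDec\}$. Let $\mathcal O_\delta$ be the set of oracles $A$ such that every class in $[\TG\Ex]$ has an $A$-computable $\delta\Ex$-learner. Then $\mathcal O_\delta$ has measure $1$ and is meager. An oracle $A\le_TK$ belongs to $\mathcal O_\delta$ iff $A\equiv_TK$. Moreover, $[\TG\Ex]\not\subseteq[\Rnd_0\TG\Dec\Bc]$.
\end{cor}
\begin{proof}
The estimate in the proof of Theorem~\ref{thm:Ex}, applied to $J$ for every $\ell$, shows that almost every oracle computes a function avoiding $J$. By Theorem~\ref{thm:Translate}, these oracles and those computing $K$ lie in $\mathcal O_\delta$. Theorem~\ref{thm:NoErrorEx}, applied to learners that ignore their coins, excludes every $A<_TK$.

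Now take the class of Theorem~\ref{thm:NoErrorEx} for $B=\emptyset$. For each machine $M$, the set of $R$ such that $M^R$ learns this class decisively is nowhere dense. So $\mathcal O_\delta$ is meager. Finally, each $M$ fails on some text with probability at least $2^{-|\rho'|}>0$. \qed
\end{proof}

We do not know an exact description of $\mathcal O_\delta$ outside the oracles below $K$. For behaviorally correct learning the corresponding set of oracles is null, as the last theorem shows.

\begin{thm}\label{thm:NoErrorBc}
There is a class $\CalL\in[\TG\Bc]$ such that, if an $A$-computable learner satisfies $\NU\Bc$ on all computable texts for members of $\CalL$, then $\emptyset''\le_TA\oplus K$. Consequently $\CalL\notin[\Rnd_0\TG\NU\Bc]$, and every randomized learner $M$ has
\[
\Pr[\,M^R\text{ $\NU\Bc$-learns every member of }\CalL\,]=0.
\]
\end{thm}
\begin{proof}
Let $C_a=\{\langle a,x\rangle\mid x\in\N\}$. If $W_a$ is infinite, put $C_a$ into $\CalL$. If $W_a$ is finite, put into $\CalL$ all nonempty sets $W_e\cap C_a$ with $e\le|W_a|$.

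A learner reads $a$ off its first datum. At time $s$ it picks an $e\le|W_a^s|$ for which $W_e^s\cap C_a$ agrees with the data on the longest initial segment of $[0,s]$. It outputs an index that denotes $W_e\cap C_a$ if $W_a=W_a^s$, and $C_a$ otherwise. If $W_a$ is infinite, all these conjectures denote $C_a$. If $W_a$ is finite, then eventually $W_a=W_a^s$. The agreement of each of the finitely many wrong $e$ stays bounded, while that of a correct $e$ tends to infinity. So $\CalL\in[\TG\Bc]$.

Let $h$ be an $A$-computable learner as in the statement. We use $A\oplus K$ to decide whether $W_a$ is infinite, a problem of degree $\emptyset''$. Let $T_a$ be the increasing text for $C_a$. Search in parallel for
\begin{enumerate}[(1)]
\item an $s$ with $W_a=W_a^s$;
\item an $n\ge1$ such that $e=h(T_a[n])$ is defined and $D:=\content(T_a[n])\subset W_e\subseteq C_a$.
\end{enumerate}
If $W_a$ is finite, the first search succeeds, and otherwise the second does. If the first succeeds first, answer that $W_a$ is finite. Otherwise let $u=\max\{e,\ind(D)\}$. If $W_a$ were finite with $|W_a|\ge u$, then $D$ and $W_e$ would both lie in $\CalL$, which Lemma~\ref{lem:UShape} rules out. So $W_a$ is infinite iff it has at least $u$ elements, and $K$ decides this.

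By Sacks' theorem \cite{Sac63}, relativized to $K$, a set not computable in $K$ is computable in $R\oplus K$ only for a null set of $R$. Hence, for every $M$, almost no $R$ makes $M^R$ succeed on all computable texts for members of $\CalL$. This gives the displayed equality. As there are only countably many computable texts, $M$ fails on one of them with positive probability. \qed
\end{proof}

\end{document}
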